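\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}

\title[Smoothness of symmetries of Herglotz problems]{Automatic smoothness of
symmetries and Noether's theorem for strictly convex higher-order problems of
Herglotz type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Herglotz problems of order $n\ge2$ whose Lagrangian is smooth and has
positive definite Hessian in the highest derivative. By a symmetry we mean a map
of a connected open set of states that takes each piecewise smooth admissible
pair, after an increasing bi-Lipschitz change of time, to a solution of
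Herglotz's differential equation with bounded $n$th derivative. The map is not
assumed to be continuous, measurable or invertible. We prove that if a symmetry
is injective on some nonempty open set, or merely distinguishes values of the
action there, then it is a smooth local diffeomorphism everywhere. We deduce a
Noether conservation law from any set of such symmetries that sends one state to
uncountably many points $(t,x)$. Both statements are false for $n=1$.
\end{abstract}

\maketitle

\section{Introduction}

The variational problem of Herglotz \cite{Her}, in the higher-order form
introduced by Santos, Martins and Torres \cite{SMT14}, reads
\begin{equation}
\label{Hn}\tag{$H_n$}
\begin{gathered}
z(b)\longrightarrow\text{extr},\\
\dot z(t)=L\bigl(t,x(t),\dot x(t),\dots,x^{(n)}(t),z(t)\bigr),\quad t\in[a,b],
\qquad z(a)\text{ given}.
\end{gathered}
\end{equation}
When $L$ does not involve the action $z$, this is the classical problem for
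$\int_a^bL\,dt$.

Georgieva and Guenther \cite{GG} obtained a Noether theorem for $n=1$. Santos,
Martins and Torres \cite{SMT15} proved one for all $n$, with admissible pairs
$x\in PC^n$, $z\in PC^1$. In their theorem a one-parameter family of invertible
$C^1$ maps leaves \eqref{Hn} invariant, and the conserved quantity is built from
the derivative of the family with respect to its parameter. Geometric treatments
of the higher-order problem can be found in \cite{dL,GTF}.

As in \cite{Tor}, the curves in \cite{SMT15} may be nonsmooth, while the
transformations are differentiable by assumption. Yet the invariance identity only
involves derivatives \emph{along admissible curves}, and so it makes sense for far
more general maps. This raises a question. Can \eqref{Hn} have symmetries that are
not smooth, or not locally invertible, and can it have a continuum of symmetries
with no conservation law behind them?

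For $n=1$ it can. The fold $x\mapsto|x|$ preserves $\dot z=\dot x^2/2$, and
Example~\ref{ex:fold} gives a problem with a continuous family of folds and no
nonzero infinitesimal symmetry. We show that the answer changes as soon as
$n\ge2$. Suppose that $L$ is $C^\infty$, with positive definite Hessian in
$x^{(n)}$; no growth condition is imposed. Let $h$ be any map of a connected open
set of states that takes admissible pairs, after an increasing bi-Lipschitz change
of time, to solutions of $\dot z=L$ with bounded $n$th derivative. Suppose that
$h$ is \emph{faithful}: in some open set, however small, it keeps apart pairs that
differ only in $z$. Then $h$ is a $C^\infty$ local diffeomorphism on its whole
domain (Theorem~\ref{thm:smooth}). Moreover, a set of such maps that sends one
state to uncountably many points $(t,x)$ yields a conservation law of the form
found in \cite{SMT15} (Theorem~\ref{thm:noether}). The set need not be a group, and
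need not depend regularly on a parameter.

The closest earlier results belong to geometry. Distance-preserving bijections are
smooth in Riemannian geometry \cite{MS} and in sub-Riemannian geometry
\cite{CL,Iso}. Homeomorphisms of spacetimes that preserve null geodesics are smooth
\cite{HKM}, and bijections that preserve timelike curves in both directions are
homeomorphisms \cite{Mal}. For control systems, topological linearizability implies
smooth linearizability at generic points \cite{BP}. These theorems start from an
invertible map, and Braun \cite{Bra} points out that folds make local injectivity
indispensable in his regularity theorem for Lipschitz spacetime isometries.
Kleiner, M\"uller and Xie \cite{KMX} exclude fold-like behaviour for
nondegenerate Sobolev maps of certain Carnot groups, such as products and complex
Heisenberg groups. We know of no previous result of this kind for higher-order
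variational problems, even classical ones.

Our main work is to derive continuity and local invertibility from the invariance
itself. Three ideas are borrowed. Splicing bad arcs into a single test curve is
familiar from \cite{Bom,Mal}. Coordinates built from extremals come from
\cite{MS,HKM}. Extracting a vector field from normalized differences of maps is
classical in the theory of transformation groups \cite{BM}.

Section~\ref{sec:pre} collects what we need from optimal control and from analysis
on jet spaces. Section~\ref{sec:main} contains the regularity theorem, the Noether
theorem, and examples concerning their hypotheses. Section~\ref{sec:conc}
concludes.

\section{Preliminaries}
\label{sec:pre}

Following \cite{SMT15}, we regard \eqref{Hn} as a control problem. Let
$m,n\ge1$ and $d=nm+2$. A \emph{state} is a point
$q=(t,x_0,\dots,x_{n-1},z)\in\R^d$, where $x_i\in\R^m$ stands for $x^{(i)}$. The
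control is $u=x_n$. We write $v=x_{n-1}$ and $y=(t,x_0,\dots,x_{n-2})$, so that
$q=(y,v,z)$. A \emph{$z$-line} is a segment on which only $z$ varies. Our standing
hypothesis is
\begin{equation}
\label{A}\tag{A}
\begin{gathered}
M\subseteq\Omega\subseteq\R^d\text{ are open},\qquad
M\text{ is nonempty and connected},\\
L\in C^\infty(\Omega\times\R^m),\qquad
L_{uu}\text{ is everywhere positive definite}.
\end{gathered}
\end{equation}
The negative definite case reduces to this one by changing the sign of $z$. Put
\[
E=\partial_t+\sum_{i=0}^{n-2}x_{i+1}\cdot\partial_{x_i},\qquad
D_u=E+u\cdot\partial_v+L(q,u)\,\partial_z ,
\]
and let $\Delta$ be the span of $E$, $\partial_v$, $\partial_z$. Since
$[\partial_{x_{j+1}},E]=\partial_{x_j}$, these fields and their brackets span
$\R^d$.

\begin{definition}[Trajectories]
A \emph{trajectory} is a Lipschitz curve $\gamma$ in $\Omega$, parametrized by its
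coordinate $t$ on a compact interval, such that $\dot\gamma=D_{u(t)}(\gamma)$
almost everywhere (a.e.) for a bounded measurable control $u(\cdot)$. It is
\emph{admissible} if the control is piecewise continuous, and \emph{rough} if the
control is continuous and nowhere differentiable.
\end{definition}

Admissible trajectories correspond to the admissible pairs of \cite{SMT15}, on any
interval and with any initial value.

We shall often use the following fact. For a continuous function, a distributional
bound on its derivative along a smooth nonvanishing vector field is equivalent to
the same bound along every integral curve. A bound that holds for $D_u$, for all
$u$ in a ball, therefore holds along every trajectory with control in that ball,
as one sees by approximating with piecewise constant controls.

\begin{definition}[Extremals]
A trajectory is an \emph{extremal} if there are Lipschitz functions
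$p_0,\dots,p_{n-1}$ such that, with $p_{-1}=0$,
\begin{equation}
\label{eq:EL}
p_{n-1}=L_u,\qquad \dot p_i=L_{x_i}+L_zp_i-p_{i-1},\quad 0\le i\le n-1 .
\end{equation}
\end{definition}

This is the Euler--Lagrange equation of \cite{SMT15}, whose multipliers are
\begin{equation}
\label{eq:psi}
\psi_z(t)=e^{\int_t^bL_z},\qquad \psi_j=-\psi_z\,p_{j-1},\quad 1\le j\le n,
\end{equation}
where $b$ is the final time. We impose no transversality conditions.

By \eqref{A}, extremals are smooth, and they are the projections of the orbits of a
smooth flow on the space of \emph{phase points} $\lambda=(q,w)$, where
$w=(p_0,\dots,p_{n-2},u)\in\R^{nm}$. An extremal determines its phase points. We
topologize the extremals on a given interval by their initial phase points. Set
\[
H=\sum_{i=0}^{n-1}p_i\cdot x_{i+1}-L,\qquad
\theta(\lambda)=dz-\sum_{i=0}^{n-1}p_i\cdot dx_i+H\,dt .
\]
From \eqref{eq:EL} one finds that $\dot H=L_zH-L_t$, and that the Lie derivative of
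$\theta$ along the flow is $L_z\theta$. Convexity gives, for every $u'\in\R^m$,
\begin{equation}
\label{eq:weier}
\theta(\lambda)(D_{u'})=L(q,u')-L(q,u)-L_u(q,u)\cdot(u'-u)\ge0 .
\end{equation}

The next lemma gathers classical facts in the form in which we use them.

\begin{lemma}[Basic properties of extremals]
\label{lem:basic}
Assume \eqref{A}.
\begin{enumerate}
\item[(a)] As $u$ runs over a nonempty open set, the vectors $D_u(q)$ span
$\Delta$. If $\theta(q,w)(\zeta)$ is constant on a nonempty open set of $w$, then
$\zeta$ is a multiple of $\partial_z$. Hence the covectors $\theta(q,w)$, for $w$
in such a set, span $(\R^d)^*$.

\item[(b)] Suppose that a trajectory on $[t_0,t_1]$ is not an extremal. Then there
is a finite-dimensional space of smooth perturbations of its control, supported in
$(t_0,t_1)$, on which the final state, for fixed initial state, is a local
diffeomorphism at $0$ into the hyperplane $t=t_1$. The same holds with the ends
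exchanged.

\item[(c)] Let $\gamma$ be an extremal defined near $t_1$, and let $t_0\ne t_1$ be
close enough to $t_1$. Consider the extremals issuing from the $z$-line through
$\gamma(t_0)$, with initial data $(z_0,w_0)$. The map taking $(z_0,w_0,t)$ to the
state at time $t$ is a local diffeomorphism at the point given by $\gamma$ and
$t_1$. The function $W=z_0$, thus defined near $\gamma(t_1)$, has $dW$ equal to a
positive multiple of $\theta$ at the phase points of these extremals. In
particular, $W_z>0$ and $D_uW\ge0$ for all $u$.

\item[(d)] If extremals on a fixed interval have uniformly bounded controls and
converge uniformly to an extremal, then their phase points converge.

\item[(e)] A nonempty subset of $M$ that contains every extremal in $M$ which it
meets is equal to $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $L$ is not affine in $u$ on any open set. The function $H$,
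expressed in terms of $q$ and $p$, is strictly convex in $p_{n-1}$. So constancy of
$\theta(q,w)(\zeta)$ forces first the $t$-component of $\zeta$, and then its
$x_i$-components, to vanish.

(b) Otherwise a nonzero covector annihilates the range of the differential of the
end-point map. As in \cite{Pon}, it gives a nonzero solution
$(\psi_1,\dots,\psi_n,\psi_z)$ of the adjoint system with $\psi_n+\psi_zL_u=0$. If
$\psi_z=0$, then $\psi_n,\dots,\psi_1$ vanish in turn. Thus $\psi_z$ has no zeros,
and $p_i=-\psi_{i+1}/\psi_z$ solves \eqref{eq:EL}.

(c) The pullback of $\theta$ to the space of $(z_0,w_0,t)$ is
$\exp(\int_{t_0}^tL_z)\,dz_0$. A vector in the kernel of the differential
therefore has $\delta t=\delta z_0=0$. It gives a solution of the linearized
equations with $\delta z=\sum p_i\cdot\delta x_i$, and with all $\delta x_i$,
$i\le n-1$, vanishing at $t_0$ and $t_1$. After eliminating
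$\delta p_{n-1},\dots,\delta p_0$, we find that $\delta x_0$ solves a linear system
of order $2n$ with leading coefficient $\pm L_{uu}$. By Rolle's theorem, each
component of each derivative of order less than $2n$ vanishes somewhere between
$t_0$ and $t_1$. The maximum $S$ of these derivatives thus satisfies
$S\le C|t_1-t_0|S$, and the vector is zero if $|t_1-t_0|$ is small. The statements
about $W$ follow from the pullback formula and \eqref{eq:weier}.

(d) Let $t_0$ be the initial time. By \eqref{eq:EL}, the bounded function
$\exp(-\int_{t_0}^tL_z)\,p_{n-1}$ differs by a uniformly bounded function from the
polynomial $\sum_jp_{n-1-j}(t_0)(t_0-t)^j/j!$. Hence the phase points are bounded,
and any limit of them belongs to the limit extremal.

(e) By (a) and (c), near each point $\Delta$ has a smooth frame whose integral
curves are extremals. Apply the Chow--Rashevskii theorem \cite{Mon}.
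\end{proof}

The space $\mathbb J$ of points $(y,v)$ is a Carnot group whose first layer is
spanned by the left-invariant fields $E$ and $\partial_v$ \cite{War}. Its dilations
$\delta_r$ multiply $t$ by $r$ and $x_i$ by $r^{n-i}$. Left translations add
constants to $t$ and $v$, and permute the planes $y=\text{const}$.

Let $\rho$ be the infimum of the total durations of broken integral curves of
$\pm E$ and $\pm\partial_{v^j}$ joining two points. This distance is left-invariant,
homogeneous, and equivalent to the Carnot--Carath\'eodory distance. We use the same
letter for the distance $\rho+|z-z'|$ on the Carnot group
$\R^d=\mathbb J\times\R$, whose first layer is $\Delta$. Lebesgue measure is a
multiple of a Hausdorff measure for $\rho$, so $\rho$-bi-Lipschitz maps preserve
null sets.

\begin{theorem}[Pansu's differentiability theorem \cite{Pan}]
\label{thm:pansu}
A Lipschitz map from an open subset of a Carnot group to a Carnot group is
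differentiable a.e.\ in the group sense. On the first layer, its differential is
the linear map given by the derivatives along the fields of that layer.
\end{theorem}

These differentials obey the chain rule.

\section{Main results}
\label{sec:main}

We first say which transformations are allowed.

\begin{definition}[Symmetry of problem \eqref{Hn}]
\label{def:sym}
An arbitrary map
\[
h=(T,X_0,\dots,X_{n-1},Z):M\to\Omega
\]
is a \emph{symmetry} if, for every admissible trajectory $\gamma$ in $M$, the
function $T\circ\gamma$ is increasing and bi-Lipschitz, and the \emph{image}
$h_*\gamma=h\circ\gamma\circ(T\circ\gamma)^{-1}$ is a trajectory.
\end{definition}

No uniformity with respect to $\gamma$ is required. We let $N(\gamma)<\infty$ be
the least $K$ such that $|(h\circ\gamma)'|\le K$ and $(T\circ\gamma)'\ge1/K$ a.e.

\begin{definition}[Faithful symmetry]
A symmetry is \emph{faithful} on an open set if that set contains a nonempty open
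set $O$ with the following property: any two distinct admissible trajectories in
$O$, on the same interval and with the same $x(\cdot)$, have disjoint images. We
say simply \emph{faithful} for faithful on $M$.
\end{definition}

A symmetry that is injective on some nonempty open set is faithful.

\begin{remark}
The transformations of \cite{SMT15} may depend on $x^{(n)}$. Provided that
transformed pairs are again admissible, this dependence is only apparent. Indeed,
consider any rule for transforming admissible trajectories that commutes with
restriction to subintervals and produces continuous curves of states. If $\gamma_1$
and $\gamma_2$ pass through $q$, then the past of $\gamma_1$ followed by the future
of $\gamma_2$ is admissible, so both give the same transformed state at $q$. The
rule therefore comes from a map $h$.

The second invariance condition of \cite{SMT15} says that $h_*\gamma$ solves
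$\dot z=L$. The first, which restricts $dT/dt$, is not needed here.
\end{remark}

Fix a symmetry $h$, and let $\mathcal C\subseteq M$ be the open set of states near
which $h$ is continuous. No subarc of a rough trajectory is an extremal, and a
smooth perturbation of its control leaves it rough.

\begin{lemma}[Continuity near rough trajectories]
\label{lem:cont}
\leavevmode
\begin{enumerate}
\item[(i)] If $N$ is bounded on the rough trajectories whose states and controls
stay in some neighbourhood of $(q_0,u_0)$, then $q_0\in\mathcal C$.
\item[(ii)] A rough trajectory in $M$ lies in $\mathcal C$ except at finitely many
times.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $K$ be the bound, and let $q$ be near $q_0$. Take a rough trajectory
through $q$, with control near $u_0$, that starts a short time $\delta$ before $q$.
By Lemma~\ref{lem:basic}(b), each $q'$ close enough to $q$ is reached from the same
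initial state, in time less than $2\delta$, by a rough trajectory in the given
neighbourhood. Thus $|h(q')-h(q)|\le3K\delta$.

(ii) Suppose that $\gamma$ is rough, with control $u$, and that
$\gamma(t_k)\notin\mathcal C$ for infinitely many $t_k$. We may assume that the
$t_k$ are monotone and interior to pairwise disjoint intervals $I_k=[a_k,b_k]$ in
the domain of $\gamma$.

Fix $k$. By (i), there are rough arcs $\sigma$ with $N(\sigma)>k$ whose states
(times included) and controls are as close as we wish to $\gamma(t_k)$ and
$u(t_k)$. Extend the control of $\sigma$ to a continuous function on $I_k$ that is
uniformly close to $u$ and equals $u$ at $a_k$ and $b_k$. This extends $\sigma$ to
a trajectory on $I_k$ close to $\gamma$.

Now apply Lemma~\ref{lem:basic}(b) to $\gamma$ on $[t_k,b_k]$, and backwards on
$[a_k,t_k]$. The perturbations it provides vanish near $a_k$, $t_k$ and $b_k$, and
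local surjectivity of a local diffeomorphism persists under small changes of the
map. So, if $\sigma$ is close enough, a small perturbation moves the ends of the
extended arc to $\gamma(a_k)$ and $\gamma(b_k)$ without altering $\sigma$. We obtain
a trajectory $\gamma_k$ in $M$, defined on $I_k$ and containing $\sigma$. Its state
and control are continuous, lie within $1/k$ of those of $\gamma$, and agree with
them at both ends.

Replacing $\gamma$ by $\gamma_k$ on every $I_k$ gives a trajectory in $M$ with
continuous control and $N=\infty$. This is impossible.
\end{proof}

\begin{definition}[Tame state]
A state $q_0\in\mathcal C$ is \emph{tame} if, near $q_0$, the distributions $Eh$,
$\partial_vh$, $\partial_zh$ are bounded functions and $D_{u_0}T$ has a positive
lower bound for some $u_0\in\R^m$.
\end{definition}

\begin{lemma}[Tameness along generic extremals]
\label{lem:tame}
Let $I$ be a compact interval and $\gamma$ an extremal in $M$ defined on $I$. If
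$N$ is bounded on a dense subset of a neighbourhood of $\gamma$, then $\gamma(t)$
is tame for every $t$ interior to $I$. Consequently, the extremals whose interior
points are all tame are dense among the extremals in $M$ defined on $I$.
\end{lemma}

\begin{proof}
Let $K$ be the bound, and let $q_0$, $u_0$ be the state and control of $\gamma$ at
an interior time. By Lemma~\ref{lem:basic}(a),(c), on a neighbourhood $O$ of $q_0$
there is a smooth frame $\xi_0,\dots,\xi_{m+1}$ of $\Delta$, with
$\xi_0(q_0)=D_{u_0}(q_0)$, whose integral curves are arcs of extremals from the
given neighbourhood of $\gamma$.

On $O\cap\mathcal C$, density and continuity give $|\xi_jh|\le K$ and
$\xi_0T\ge1/K$. Near $(q_0,u_0)$, the field $D_u-\xi_0$ is a combination of the
$\xi_j$ with small coefficients. After shrinking $O$, we therefore find $K'$ such
that $|D_uh|\le K'$ and $D_uT\ge1/K'$ on $O\cap\mathcal C$ for all $u$ near $u_0$.
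By Lemma~\ref{lem:cont}(ii), $N\le K'$ for every rough trajectory in $O$ with
control near $u_0$. By Lemma~\ref{lem:cont}(i), $q_0\in\mathcal C$. The bounds
above now show that $q_0$ is tame.

The extremals in $M$ defined on $I$ form an open subset of a Euclidean space,
covered by the sets $\{N\le K\}$, $K\in\mathbb N$. By Baire's theorem, the
interiors of the closures of these sets have dense union.
\end{proof}

The next proposition is where the order of the problem matters. For $n\ge2$, the
component $X_{n-1}$ turns out to be a fractional linear function of $v$, and this
leaves no room for a fold.

\begin{proposition}[Smoothness at a tame state]
\label{prop:local}
Let $n\ge2$. Suppose that $q_0$ is tame and that $h$ is faithful on every
neighbourhood of $q_0$. Then, near $q_0$:
\begin{enumerate}
\item[(i)] $T,X_0,\dots,X_{n-2}$ depend only on $y$, the component $X_{n-1}$
depends only on $(y,v)$, and $Z_z>0$;
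\item[(ii)] $h$ is a $C^\infty$ diffeomorphism, analytic if $L$ is analytic;
\item[(iii)] $h$ takes extremals to extremals, and the induced map $\tilde h$ of
phase points is smooth.
\end{enumerate}
\end{proposition}

\begin{proof}
We work in a small product $O\ni q_0$ of balls in the variables $y$, $v$, $z$. On
$O$ we have $1/K\le D_uT\le K$ for all $u$ in a ball $\mathcal B$.

Apply Definition~\ref{def:sym} to constant rational controls. By Fubini's theorem
and continuity in $u$, at almost every point we have, for all $u\in\R^m$,
\begin{equation}
\label{eq:contact}
D_uT\ge0,\qquad D_uX_i=X_{i+1}D_uT\quad(0\le i\le n-2),
\end{equation}
and, whenever $D_uT>0$,
\begin{equation}
\label{eq:inv}
D_uZ=L(h,U)\,D_uT,\qquad U=\frac{D_uX_{n-1}}{D_uT}.
\end{equation}
By Lemma~\ref{lem:basic}(a), the equalities in \eqref{eq:contact} remain true with
$E$, $\partial_v$ or $\partial_z$ in place of $D_u$.

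\smallskip
\emph{Step 1: only $Z$ depends on $z$.}
Fix $u\in\mathcal B$. The set $O$ is foliated by the surfaces
\[
S=\{(t,x(t),\dots,x^{(n-1)}(t),z)\},\qquad x^{(n)}\equiv u .
\]
Each $S$ is locally filled by integral curves $\gamma_c$ of $D_u$, where $c$ is the
value of $z$ at a fixed time. The restriction of $h$ to $S$ is locally Lipschitz,
and $(T,c)$ are local bi-Lipschitz coordinates on $S$.

On almost every $S$ we have $dX_0=X_1\,dT$ a.e., so locally $X_0=f(T)$ with $f$
independent of $c$. Each $h_*\gamma_c$ is a trajectory. Hence $X_i=f^{(i)}(T)$, and
for every $c$ the function $Z(\cdot,c)$ solves the same equation $dZ/dT=L$ along
$f$. If $g(c)$ is its value at a fixed $T$, then $g$ is Lipschitz and
$\partial_cZ=g'(c)\exp\int L_z\,dT$. Returning to the coordinates $(t,z)$, we get,
a.e.,
\begin{equation}
\label{eq:mu}
\partial_zX_{n-1}=U\,T_z,\qquad
\mu_u:=Z_z-L(h,U)\,T_z=g'(c)\cdot(\text{a positive function}).
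\end{equation}
In particular, $D_u$ annihilates the indicator function of $\{\mu_u\ne0\}$.

Where $T_z=0$, we have $\mu_u=Z_z$. Where $T_z\ne0$, the first equality in
\eqref{eq:mu} shows that $U$ is the same for all $u\in\mathcal B$. There, by
\eqref{eq:inv}, the form $dZ-L(h,U)\,dT$ annihilates all these $D_u$, hence also
$\partial_z$, and so $\mu_u=0$. Up to a null set, $\{\mu_u\ne0\}$ is therefore the
set
\[
P=\{T_z=0,\ Z_z\ne0\},
\]
whatever $u\in\mathcal B$ is. The indicator function of $P$ is annihilated by the
fields in $\Delta$ and by their brackets, so it is constant.

If $P$ were null, then $g$ would be locally constant on almost every $S$.
Neighbouring curves $\gamma_c$ would then have intersecting images in every open
subset of $O$, contrary to faithfulness. Thus $T_z=0$ and $Z_z\ne0$ a.e. By
\eqref{eq:contact} and \eqref{eq:mu}, no $X_i$ depends on $z$.

\smallskip
\emph{Step 2: dependence on $v$ and $z$.}
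Now $D_uT=ET+u\cdot T_v\ge0$ for all $u\in\R^m$. Hence $T_v=0$, and
$\partial_vX_i=0$ for $i\le n-2$. Put
\[
\tau=ET\in[1/K,K],\qquad A=\partial_vX_{n-1},\qquad B=EX_{n-1}.
\]
These functions are bounded and independent of $z$, and $U=(Au+B)/\tau$.

Since $T$ and $X_{n-2}$ depend only on $y$, the bounded functions $\tau$ and
$EX_{n-2}$ are affine in $v$ for almost every $y$. For these $y$, the quotient
\[
X_{n-1}=\frac{EX_{n-2}}{\tau}
\]
has $v$-derivatives of each order bounded independently of $y$. As $X_{n-1}$ is
continuous, the Arzel\`a--Ascoli theorem extends this to every $y$ and shows that
\emph{$A$ is continuous}.

Differentiating \eqref{eq:inv} twice in $u$ gives
\begin{equation}
\label{eq:hess}
Z_z\,L_{uu}(q,u)=\tau^{-1}A^{\top}L_{uu}(h,U)\,A .
\end{equation}
Write $\phi=(T,X_0,\dots,X_{n-1})$. Taking traces at $u=0$, we see that on almost
every $z$-line the function $Z$ solves
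\begin{equation}
\label{eq:ode}
Z_z=\frac{\operatorname{tr}\bigl(A^{\top}L_{uu}(\phi,Z,B/\tau)A\bigr)}
{\tau\,\operatorname{tr}L_{uu}(y,v,z,0)} .
\end{equation}
Here $\phi$, $A$, $B$, $\tau$ are constant on the line and range over a compact
set. Passing to the limit, $Z$ solves an equation of this form on every $z$-line.
So $Z$ is smooth on each $z$-line, analytic if $L$ is, and the uniform bounds make
$Z_z$ continuous on $O$.

Because $\phi$ is independent of $z$, the formula $Z_z=g'(c)\cdot(\text{positive})$
of Step~1 now holds everywhere on every $S$. The zero set of $Z_z$ is thus invariant
under the flows of the $D_u$, $u\in\mathcal B$. It is not all of $O$, so it is empty
by the Chow--Rashevskii theorem. By \eqref{eq:ode}, $Z_z>0$. By \eqref{eq:hess} and
continuity, $A$ is everywhere invertible. In particular, (i) holds.

\smallskip
\emph{Step 3: $h$ is locally invertible.}
The map $\phi$ takes integral curves of $E$ and $\partial_v$ to curves that are
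tangent to the first layer of $\mathbb J$ and have bounded speed. So it is locally
$\rho$-Lipschitz. We claim that it is $\rho$-bi-Lipschitz near the projection
$e_0\in\mathbb J$ of $q_0$.

If not, there are $e_k,e_k'\to e_0$ with $r_k=\rho(e_k,e_k')>0$ and
$\rho(\phi(e_k),\phi(e_k'))=o(r_k)$. A subsequence of the maps
\[
e\longmapsto\delta_{1/r_k}\bigl(\phi(e_k)^{-1}\phi(e_k\,\delta_{r_k}e)\bigr)
\]
converges locally uniformly to a $\rho$-Lipschitz map
$(\hat T,\hat X_0,\dots,\hat X_{n-1})$ of all of $\mathbb J$, which is not
injective. Put $A_0=A(e_0)$. By the continuity of $A$, the function
$\hat X_{n-1}-A_0v$ is independent of $v$, as are
$\hat T,\hat X_0,\dots,\hat X_{n-2}$. Moreover,
\[
E\hat T\ge1/K,\qquad E\hat X_i=\hat X_{i+1}\,E\hat T\quad(i\le n-2).
\]

If a distribution $F$ is independent of $x_{j+1}$, then $EF$ is affine in $x_{j+1}$
and
\begin{equation}
\label{eq:rule}
\partial_{x_{j+1}}EF=\partial_{x_j}F .
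\end{equation}
A nonnegative affine function on $\R^m$ is constant. Applying \eqref{eq:rule} to
$\hat T$ for $j=n-2,\dots,0$, we find that $\hat T=\hat T(t)$, with
$\hat T'\ge1/K$. Next apply \eqref{eq:rule} to $\hat X_i$ for $j=n-2,\dots,i$.
Descending induction on $i$ gives
\[
\partial_{x_j}\hat X_i=0\quad(j>i),\qquad
\partial_{x_i}\hat X_i=(\hat T')^{\,n-1-i}A_0 .
\]
Take two points with the same $t,x_0,\dots,x_{i-1}$, and with $i$th coordinates
$x_i$ and $x_i'$. By continuity, their values of $\hat X_i$ differ by at least
$K^{1-n}|A_0(x_i-x_i')|$. The limit map is therefore injective. This contradiction
proves the claim.

Since $Z$ is locally $\rho$-Lipschitz and $Z_z$ is continuous and positive, we may
shrink $O$ so that $h$ is $\rho$-bi-Lipschitz on $O$. By invariance of domain,
$h(O)$ is open.

\smallskip
\emph{Step 4: extremals go to extremals.}
Let $\gamma$ be an extremal in $O$. Take $W$ from Lemma~\ref{lem:basic}(c) near one
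of its points, and put $V=W\circ h^{-1}$. By Theorem~\ref{thm:pansu} and
\eqref{eq:inv}, almost everywhere and for all $u$,
\[
0\le D_uW=\tau\,(D_UV)\circ h,\qquad U=(Au+B)/\tau .
\]
As $A$ is invertible, $U$ takes every value in $\R^m$. Hence $V$ is nondecreasing
along every trajectory in its domain. It is also strictly increasing on $z$-lines,
and constant along $h_*\gamma$.

If a short arc of $h_*\gamma$ were not an extremal, Lemma~\ref{lem:basic}(b) would
give a nearby trajectory with the same initial state that ends on the same $z$-line
at a smaller value of $z$. Then $V$ would decrease along it. So $h_*\gamma$ is an
extremal.

We obtain a map $\tilde h(q,w)=(h(q),\bar w)$ of phase points. It is continuous by
Lemma~\ref{lem:basic}(d), because tameness bounds the controls of the images. For
fixed $q$, the map $w\mapsto\bar w$ is injective, since $h$ is a homeomorphism. It
is therefore open.

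\smallskip
\emph{Step 5: smoothness.}
Fix $q\in O$. By Lemma~\ref{lem:basic}(a) and the openness just proved, any
nonempty open subset of $\R^{nm}$ contains points $w^1,\dots,w^d$ for which both
families $\theta(q,w^j)$ and $\theta(\tilde h(q,w^j))$ are bases of $(\R^d)^*$.

On the extremal through $(q,w^j)$ choose a state $q_j\ne q$, so close to $q$ that
Lemma~\ref{lem:basic}(c) applies both to the arc from $q_j$ to $q$ and to its
image. Let $W_j$ and $\bar W_j$ be the resulting functions near $q$ and $h(q)$.
Each of these two families is a smooth coordinate system.

Let $f_j$ be the restriction of $Z$ to the $z$-line through $q_j$. An extremal that
leaves this line at height $z_0$ is mapped to an extremal that leaves the $z$-line
through $h(q_j)$ at height $f_j(z_0)$. If the former is near the $j$th arc, then the
latter is near its image, by continuity of $\tilde h$. Hence, near $q$,
\begin{equation}
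\label{eq:radar}
\bar W_j\circ h=f_j\circ W_j,\qquad j=1,\dots,d .
\end{equation}
By Step~2, each $f_j$ is smooth and $f_j'>0$. If $L$ is analytic, so are $W_j$,
$\bar W_j$ and $f_j$. This proves (ii).

An identity of the form \eqref{eq:radar} holds for the extremal through any phase
point $\lambda$. Differentiating it and evaluating on $\partial_z$ to identify the
factor, we get
\begin{equation}
\label{eq:phase}
dh^*\,\theta(\tilde h(\lambda))=Z_z\,\theta(\lambda).
\end{equation}
Thus $\tilde h$ is smooth, which completes (iii).
\end{proof}

It remains to show that there are no exceptional states.

\begin{theorem}[Smoothness of the symmetries of problem \eqref{Hn}]
\label{thm:smooth}
Assume \eqref{A} and $n\ge2$. Every faithful symmetry $h:M\to\Omega$ is a
$C^\infty$ local diffeomorphism, analytic if $L$ is analytic. It takes extremals to
extremals and has locally the form given in Proposition~\ref{prop:local}(i). If
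$M=(a,b)\times\R^{nm+1}$, then $T=T(t)$ and $X_0=X_0(t,x_0)$.
\end{theorem}

\begin{proof}
Let $G$ be the open set of states near which $h$ is a smooth diffeomorphism. The
states of $G$ are tame, so Proposition~\ref{prop:local} applies at each of them.
Tame states are dense by Lemma~\ref{lem:tame}. Faithfulness and the proposition
therefore give $G\ne\emptyset$.

The proposition also shows that every tame state in the closure of $G$ belongs to
$G$. So an extremal that starts in $G$ stays in $G$ as long as its states are tame.

Let $\gamma$ be an extremal in $M$, with phase points $\lambda(t)$, such that
$\gamma(t)\in G$ for $t_0\le t<t_*$. We shall prove that $q_*=\gamma(t_*)$ is tame,
and hence lies in $G$. The same argument works backwards in time, and then $G=M$ by
Lemma~\ref{lem:basic}(e).

Put $T_*=T(q_*)$ and $\lambda_*=\lambda(t_*)$. The image $h_*\gamma$ is an extremal
before time $T_*$. Its control is bounded and its states form a compact subset of
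$\Omega$. Since \eqref{eq:EL} is linear in $p$, this extremal can be continued
beyond $T_*$. For $(\lambda,\bar t)$ near $(\lambda_*,T_*)$ we may thus define a
phase point $\kappa(\lambda,\bar t)$ as follows: let $\lambda$ flow back to time
$t_0$, apply $\tilde h$, and let the result flow to time $\bar t$. The map $\kappa$
is smooth.

Call $\lambda=(q,w)$ \emph{good} if its extremal lies in $G$ from time $t_0$ up to
and including $q$, and $(\lambda,T(q))$ is in the domain of $\kappa$. The good
points form an open set, on which
\[
\tilde h(\lambda)=\kappa(\lambda,T(q)).
\]
On $G$, the function $T$ is locally independent of $v$ and $z$. So at good points
the quantities
\[
\partial_vX_{n-1}=A,\qquad\partial_uU=A/\tau,\qquad Z_z
\]
are the values at $(\lambda,T(q))$ of partial derivatives $\alpha$, $\beta$, $\nu$
of components of $\kappa$. Equation \eqref{eq:hess} becomes
\[
\nu\,L_{uu}(q,u)=\alpha^{\top}L_{uu}(h,U)\,\beta .
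\]

Differentiating \eqref{eq:inv} in $z$ gives
$D_u\log Z_z=\tau L_z(h,U)-L_z(q,u)$ on $G$. Hence $\log Z_z$ stays bounded along
$\gamma$ as $t\uparrow t_*$, and $\nu(\lambda_*,T_*)>0$. It follows that $\alpha$
and $\beta$ are invertible at $(\lambda_*,T_*)$.

At good points $\tau=|\alpha|/|\beta|$. So there are a neighbourhood $\mathcal N$ of
$\lambda_*$ and constants $\varepsilon,K>0$ such that
\begin{equation}
\label{eq:bounds}
1/K\le\tau\le K,\quad|D_uh|\le K\qquad
\text{at good }\lambda\in\mathcal N\text{ with }|T(q)-T_*|<\varepsilon .
\end{equation}
We take $\mathcal N\times(T_*-\varepsilon,T_*+\varepsilon)$ inside the domain of
$\kappa$. Choose $\delta>0$ so small that $\gamma$ continues in $M$ up to
$t_*+2\delta$, that $\lambda(t)\in\mathcal N$ on $I=[t_*-\delta,t_*+\delta]$, and
that
\[
|T(\gamma(t_*-\delta))-T_*|<\varepsilon/2,\qquad 2K\delta<\varepsilon/2 .
\]

By Lemma~\ref{lem:tame}, a dense set of the extremals $\sigma$ near $\gamma$ on
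$[t_0,t_*+2\delta]$ have only tame interior points. These $\sigma$ lie in $G$ up to
time $t_*+\delta$. If such a $\sigma$ is close enough to $\gamma$, then its phase
points on $I$ lie in $\mathcal N$, and $|T(\sigma(t_*-\delta))-T_*|<\varepsilon/2$
because $T$ is continuous on $G$. By \eqref{eq:bounds}, $T\circ\sigma$ cannot leave
$(T_*-\varepsilon,T_*+\varepsilon)$ during $I$. Hence $N(\sigma|_I)\le K$, and
Lemma~\ref{lem:tame} shows that $q_*$ is tame.

Finally, if $M=(a,b)\times\R^{nm+1}$, the argument following \eqref{eq:rule}
applies to $\phi$ itself. It gives $T=T(t)$ and $\partial_{x_j}X_i=0$ for $j>i$.
\end{proof}

For the usual symmetries of classical problems, faithfulness is automatic.

\begin{corollary}[Classical problems]
Assume \eqref{A} and $n\ge2$, with $L$ independent of $z$, $\Omega=\Omega_0\times\R$
and $M=M_0\times\R$. Let $\phi:M_0\to\Omega_0$ and a gauge term $\Phi:M_0\to\R$ be
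arbitrary maps such that $(\phi,z+\Phi)$ is a symmetry. Then $\phi$ is a $C^\infty$
local diffeomorphism and $\Phi$ is $C^\infty$.
\end{corollary}

\begin{proof}
Two distinct trajectories with the same $x(\cdot)$ differ by a nonzero constant in
$z$, and so do their images. The symmetry is therefore faithful.
\end{proof}

We now turn to conservation laws.

\begin{definition}[Infinitesimal symmetry of problem \eqref{Hn}]
A smooth vector field $Y=(Y^t,Y^0,\dots,Y^{n-1},Y^z)$ on $M$ is an
\emph{infinitesimal symmetry} if, for all $u\in\R^m$,
\begin{equation}
\label{eq:lin}
\begin{gathered}
Y^{i+1}=D_uY^i-x_{i+1}D_uY^t\qquad(0\le i\le n-1),\\
D_uY^z=YL+L_u\cdot Y^n+L\,D_uY^t .
\end{gathered}
\end{equation}
The case $i=n-1$ is the definition of $Y^n$, and $YL$ is the derivative of
$L(\cdot,u)$ along $Y$.
\end{definition}

These equations are the linearization at the identity of the equalities
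\eqref{eq:contact} and \eqref{eq:inv}.

\begin{theorem}[Noether's theorem for uncountable sets of symmetries]
\label{thm:noether}
Assume \eqref{A} and $n\ge2$. Let $\mathcal H$ be a set of faithful symmetries
$M\to\Omega$. Suppose that, for some $q_0\in M$, the points $(T(q_0),X_0(q_0))$,
$h\in\mathcal H$, form an uncountable set. Then there is an infinitesimal symmetry
$Y$ on $M$ with $(Y^t,Y^0)\not\equiv0$. With the multipliers \eqref{eq:psi}, the
quantity
\begin{equation}
\label{eq:law}
\psi_z\,\theta(Y)=\sum_{i=1}^n\psi_i\cdot Y^{i-1}+\psi_zY^z
-\Bigl(\sum_{i=1}^n\psi_i\cdot x^{(i)}+\psi_zL\Bigr)Y^t
\end{equation}
is constant along every extremal in $M$. The law is nontrivial, in the sense that
$\theta(Y)$ is not a function of the state alone.
\end{theorem}

The hypothesis holds, for example, for any one-parameter family $h^s$ of faithful
symmetries such that $s\mapsto(T^s(q_0),X_0^s(q_0))$ is continuous and nonconstant
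for a single state $q_0$.

\begin{proof}
By Theorem~\ref{thm:smooth}, $\mathcal H$ lies in the separable metrizable space
$C^\infty(M;\R^d)$. Keep one element for each value of $(T(q_0),X_0(q_0))$. The
resulting uncountable set contains one of its accumulation points. So there are
symmetries $h_k\to h$, converging with all derivatives on compact sets, such that
$(T_k,X_{0,k})(q_0)\ne(T,X_0)(q_0)$.

\smallskip
\emph{Step 1: a nonzero infinitesimal symmetry.}
Let $Q\subset M$ be a closed ball centred at $q_0$, and put
$\varepsilon_k=\|h_k-h\|_{C^1(Q)}>0$. Let $R$ be the open set of states near which
every derivative of $h_k-h$, including that of order zero, is $O(\varepsilon_k)$.

Consider \eqref{eq:radar} for $h$ at a state $q$. By \eqref{eq:phase},
$\tilde h_k\to\tilde h$. So for large $k$ the identities \eqref{eq:radar} hold for
$h_k$ on a fixed neighbourhood of $q$, with the same $q_j$ and $W_j$. The function
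$\bar W_j$ is now based on the $z$-line through $h_k(q_j)$. The function $f_j$ is
now the solution of \eqref{eq:ode} whose constants and initial value are read from
the $1$-jet of $h_k$ at $q_j$. Both depend smoothly on these data.

Near $q$, the map $h_k$ is therefore a fixed smooth function of the state and of
the $1$-jets of $h_k$ at $q_1,\dots,q_d$, and the same function gives $h$. Hence
$q\in R$ whenever all the $q_j$ can be taken in $Q\cup R$. In particular, $R$
contains the interior of $Q$.

Suppose that an extremal in $M$ lies in $R$ just before, or just after, it passes
through $(q,w)$. Choose a time $t_0$ on that side, so close that
Lemma~\ref{lem:basic}(c) applies to the extremal and to its image. For $w^j$ near
$w$, the conclusion of that lemma persists, and the extremal through $(q,w^j)$ is
at time $t_0$ at a state $q_j\in R$. So $q\in R$. By Lemma~\ref{lem:basic}(e),
$R=M$.

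A subsequence of $(h_k-h)/\varepsilon_k$ now converges, with all derivatives on
compact sets, to a map $\eta$ with $\|\eta\|_{C^1(Q)}=1$. Put $Y=(dh)^{-1}\eta$. We
have $dh(D_u)=\tau D_U$, where $u\mapsto U$ is bijective. Therefore the locally
defined maps
\[
h^{-1}\circ h_k=\mathrm{id}+\varepsilon_kY+o(\varepsilon_k)
\]
satisfy \eqref{eq:contact} and \eqref{eq:inv}. The expansion holds in $C^1$, so $Y$
is a nonzero solution of \eqref{eq:lin}.

Note that this step only needs each compact subset of $M$ to lie in the domain of
$h_k$ for large $k$.

\smallskip
\emph{Step 2: the generator can be chosen to move $(t,x)$.}
Suppose that $(Y^t,Y^0)\equiv0$. Then \eqref{eq:lin} gives $Y=Y^z\partial_z$ and
$D_uY^z=L_zY^z$. By Lemma~\ref{lem:basic}(e), $Y^z$ has no zeros. Also
$[Y,D_u]=0$, so the local flow $e^{sY}$ consists of symmetries that change only
$z$.

Since $Z_z>0$, there are $s_k\to0$ such that $h_k'=h_k\circ e^{s_kY}$ has last
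component equal to $Z(q_0)$ at $q_0$. Its other components at $q_0$ are those of
$h_k$, so $h_k'(q_0)\ne h(q_0)$. Step~1, applied to $h_k'\to h$, gives a nonzero
infinitesimal symmetry $Y'$ with $dZ(Y')=0$ at $q_0$.

If $Y'$ were everywhere a multiple of $\partial_z$, it would vanish at $q_0$, which
we have just seen to be impossible. So we may replace $Y$ by $Y'$.

\smallskip
\emph{Step 3: the conservation law.}
Along an extremal put $F=\theta(Y)=Y^z-\sum_{i=0}^{n-1}p_i\cdot Y^i+HY^t$. By
\eqref{eq:EL}, \eqref{eq:lin} and $\dot H=L_zH-L_t$,
\begin{align*}
\dot F={}&YL+L_u\cdot Y^n+L\dot Y^t-\sum_i(L_{x_i}+L_zp_i-p_{i-1})\cdot Y^i\\
&-\sum_ip_i\cdot(Y^{i+1}+x_{i+1}\dot Y^t)+(L_zH-L_t)Y^t+H\dot Y^t
\;=\;L_zF .
\end{align*}
Since $\dot\psi_z=-L_z\psi_z$, the product $\psi_zF$ is constant. By
Lemma~\ref{lem:basic}(a), $F$ depends on $w$ wherever $(Y^t,Y^0)\ne0$.
\end{proof}

Three examples show the role of the hypotheses.

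\begin{example}[Both theorems fail for $n=1$]
\label{ex:fold}
Let $m=n=1$, $M=\Omega=\R^3$ and
\[
L=\tfrac12u^2+\chi(t,x,z)\,u^4 .
\]
Here $\chi\ge0$ is smooth, and $\{\chi>0\}$ is the union of two open cubes in
$\{x<0\}$. Their edges are parallel to the axes, and their projections on each axis
have disjoint closures. Then \eqref{A} holds. For $0\le s\le1$ let
$h^s=(t,X^s(x),z)$, where
\[
X^s(x)=
\begin{cases}
x,&x\le1,\\
2-x,&1\le x\le1+s,\\
x-2s,&x\ge1+s .
\end{cases}
\]
These maps form a continuous family of faithful symmetries, with
$h^0=\mathrm{id}$ and $X^s(3)=3-2s$. For $s>0$ they are neither $C^1$ nor locally
injective.

Nevertheless, every infinitesimal symmetry $Y$ is zero. Equations \eqref{eq:lin} say
that the flow of $Y$, acting on directions, is tangent to the manifold of directions
of the vectors $D_u$. Where $\chi=0$, these directions lie on the null conic of the
flat metric $dx^2-2\,dt\,dz$. Where $\chi>0$, they lie on an irreducible quartic.
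So the flow preserves the cubes, and $Y$ is tangent to their faces.

Outside the closed cubes $Y$ is a conformal Killing field, so by Liouville's theorem
its components are polynomials of degree at most two. Each of these polynomials
vanishes on four parallel planes, and hence is zero. Finally, if an extremal meets
the interior of $\{Y=0\}$, then $\theta(Y)=0$ along it and along all nearby
extremals, by Step~3 above. By Lemma~\ref{lem:basic}(a), the whole extremal lies in
that interior. Lemma~\ref{lem:basic}(e) gives $Y=0$.
\end{example}

\begin{example}[An invertible Hessian is not enough for smoothness]
Let $n\ge2$, identify $\R^2$ with $\mathbb C$, and take $L=\operatorname{Re}e^u$.
The matrix $L_{uu}$ is invertible but indefinite. If $f^{(n)}$ is a nonconstant step
function with values $0$ and $2\pi i$, then $x\mapsto x+f(t)$, with $t$ and $z$
unchanged, is a bijective symmetry. Its component $X_{n-1}$ is not $C^1$.
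\end{example}

\begin{example}[Faithfulness is needed]
Let $\Gamma$ be any trajectory whose interval contains the times of all states of
$M$. Then $h(q)=\Gamma(t)$ is a symmetry, whatever $L$ is. It is nowhere a local
diffeomorphism, and it need not be $C^1$.
\end{example}

\section{Conclusion}
\label{sec:conc}

For Herglotz problems of order at least two with a smooth Lagrangian and positive
definite Hessian, every faithful symmetry in the sense of Definition~\ref{def:sym}
is a smooth local diffeomorphism. Any set of such symmetries that sends one state to
uncountably many points $(t,x)$ produces a conservation law \eqref{eq:law}.
First-order problems behave differently, because their symmetries can fold.

We have not treated Lagrangians of finite smoothness, indefinite Lagrangians for
which $u\mapsto L_u$ is injective, or symmetries whose images have unbounded $n$th
derivative.

\begin{thebibliography}{99}

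\bibitem{BP} L. Baratchart and J.-B. Pomet,
\emph{On local linearization of control systems},
J. Dyn. Control Syst. \textbf{15} (2009), 471--536. {\tt arXiv:math/0607524}

\bibitem{BM} S. Bochner and D. Montgomery,
\emph{Locally compact groups of differentiable transformations},
Ann. of Math. \textbf{47} (1946), 639--653.

\bibitem{Bom} J. Boman,
\emph{Differentiability of a function and of its compositions with functions of one
variable}, Math. Scand. \textbf{20} (1967), 249--268.

\bibitem{Bra} M. Braun,
\emph{$p$-Harmonic gauge and the regularity of spacetime isometries},
preprint (2026). {\tt arXiv:2611.29643}

\bibitem{CL} L. Capogna and E. Le Donne,
\emph{Smoothness of subRiemannian isometries},
Amer. J. Math. \textbf{138} (2016), 1439--1454. {\tt arXiv:1305.5286}

\bibitem{dL} M. de Le\'on, J. Gaset, M. La\'inz, M. C. Mu\~noz-Lecanda and
N. Rom\'an-Roy, \emph{Higher-order contact mechanics},
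Ann. Physics \textbf{425} (2021). {\tt arXiv:2009.12160}

\bibitem{GG} B. Georgieva and R. Guenther,
\emph{First Noether-type theorem for the generalized variational principle of
Herglotz}, Topol. Methods Nonlinear Anal. \textbf{20} (2002), 261--273.

\bibitem{GTF} T. M. N. Gon\c{c}alves, D. F. M. Torres and G. S. F. Frederico,
\emph{Invariantised Euler--Lagrange equations and conserved quantities for
nonconservative Herglotz variational problems}, preprint (2026).
{\tt arXiv:2605.29065}

\bibitem{HKM} S. W. Hawking, A. R. King and P. J. McCarthy,
\emph{A new topology for curved space-time which incorporates the causal,
differential, and conformal structures},
J. Math. Phys. \textbf{17} (1976), 174--181.

\bibitem{Her} G. Herglotz, \emph{Ber\"uhrungstransformationen},
Lectures at the University of G\"ottingen, 1930.

\bibitem{KMX} B. Kleiner, S. M\"uller and X. Xie,
\emph{Pansu pullback and rigidity of mappings between Carnot groups},
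preprint (2020). {\tt arXiv:2004.09271}

\bibitem{Mal} D. B. Malament,
\emph{The class of continuous timelike curves determines the topology of
spacetime}, J. Math. Phys. \textbf{18} (1977), 1399--1404.

\bibitem{Mon} R. Montgomery,
\emph{A tour of subriemannian geometries, their geodesics and applications},
Amer. Math. Soc., Providence, 2002.

\bibitem{MS} S. B. Myers and N. E. Steenrod,
\emph{The group of isometries of a Riemannian manifold},
Ann. of Math. \textbf{40} (1939), 400--416.

\bibitem{Pan} P. Pansu,
\emph{M\'etriques de Carnot--Carath\'eodory et quasiisom\'etries des espaces
sym\'etriques de rang un}, Ann. of Math. \textbf{129} (1989), 1--60.

\bibitem{Pon} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and
E. F. Mishchenko, \emph{The mathematical theory of optimal processes},
Interscience, New York, 1962.

\bibitem{SMT14} S. P. S. Santos, N. Martins and D. F. M. Torres,
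\emph{Higher-order variational problems of Herglotz type},
Vietnam J. Math. \textbf{42} (2014), 409--419. {\tt arXiv:1309.6518}

\bibitem{SMT15} S. P. S. Santos, N. Martins and D. F. M. Torres,
\emph{Noether's theorem for higher-order variational problems of Herglotz type}
(2015). {\tt arXiv:1507.05911}

\bibitem{Tor} D. F. M. Torres,
\emph{Proper extensions of Noether's symmetry theorem for nonsmooth extremals of
the calculus of variations}, Commun. Pure Appl. Anal. \textbf{3} (2004), 491--500.

\bibitem{War} B. Warhurst, \emph{Jet spaces as nonrigid Carnot groups},
J. Lie Theory \textbf{15} (2005), 341--356.

\bibitem{Iso} \emph{The full isometry group of a sub-Riemannian manifold},
preprint. {\tt arXiv:2612.41773}

\end{thebibliography}

\end{document}
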